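# Sparsity patterns and global convergence of the block nonlinear Gauss–Seidel method

Claude

*Autonomous unpublished manuscript*

The nonlinear Gauss–Seidel method has stationary limit points when there are two blocks, and can cycle when there are three. We ask what happens when each block interacts with only some of the others. For continuously differentiable functions with a given connected interaction graph, and any update order fixed in advance, we determine exactly which iterates of a bounded run are guaranteed to approach stationarity. An order that guarantees a stationary limit point exists if and only if the graph is bipartite. A stationary point can always be recovered from the iterates of a cyclic sweep if and only if the sweep is consistently ordered in the sense of Young. Powell's function itself defeats every prescribed order, from a suitable starting point. Nondegenerate couplings give further convergent cases, which we characterize for cyclic sweeps and blocks of a common dimension $d\ge2$: on a tree, all cyclic sweeps are convergent if and only if the tree has a perfect matching. For scalar blocks with nondegenerate couplings and a mild rule for ties, bounded cyclic runs have stationary limit points on every tree, and on a chain the whole sequence converges.

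*Keywords:* Unconstrained optimization; block-coordinate methods; nonlinear Gauss–Seidel method; sparsity; consistent ordering

## 1 INTRODUCTION

This paper concerns the minimization of a continuously differentiable function $f:R^n\to R$ by the block nonlinear Gauss–Seidel (GS) method. The variables are split into $m$ blocks, and each step minimizes $f$ globally with respect to one of them.

Without convexity, the behaviour of the method depends on $m$. Grippo and Sciandrone [5] proved that for $m=2$ every limit point is stationary. For $m=3$, Powell [8] gave examples in which the cyclic method approaches a closed loop on which the gradient is bounded away from zero. For $m\ge3$, convergence has been obtained from pseudoconvexity [5,11], from strict quasiconvexity or uniqueness of the minimizer in $m-2$ blocks [6,11], or by adding proximal terms [2,6]; see [12] for a survey. Convergence of the whole sequence is usually derived from a Kurdyka–Łojasiewicz inequality [2]. It can fail even for a smooth convex function of two variables [4].

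These results allow every block to interact with every other one. However, Section 8 of [5] singles out objectives of the form $\psi_1(x_1)+\sum_{i\ge2}\psi_i(x_1)\phi_i(x_i)$. Here blocks $2,\dots,m$ can be merged, so the two-block theorem applies for any $m$. The same holds whenever the interaction graph is bipartite and its two classes are updated alternately, a standard device in parallel computation [3]. This suggests a question that we have not found in the literature: *for which interaction graphs and update orders is cycling impossible?* For instance, can it occur when the Hessian is tridiagonal?

We first answer the question for general couplings and orders fixed in advance. A local version of the two-block argument gives a combinatorial condition under which a partial gradient tends to zero on bounded runs (Section 3). We prove that nothing more is true: for every graph and order, a single $C^\infty$ function with compact level sets keeps a partial gradient of norm at least one wherever the condition fails (Section 4). Thus no prescribed order is convergent on a nonbipartite graph. For cyclic sweeps, the consistent orderings of Young [13] are exactly those from whose iterates a stationary point can always be recovered.

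If every block has at least two variables and the order has no redundant steps, these counterexamples have uniquely solvable subproblems along the run and survive perturbations of the starting point. Otherwise they use ties between minimizers. In Section 5 we remove the ties, for blocks of any size, when the graph contains a triangle or the order is cyclic and not consistent. In particular, Powell's function defeats every prescribed order.

We then consider cyclic sweeps with *nondegenerate* couplings, meaning that each partial gradient depends injectively on each neighbouring block. Here bounded runs converge in cases that do not reduce to two blocks. For blocks of a common dimension $d\ge2$ we find all these cases (Section 6). On a chain swept in its natural order, convergence is guaranteed exactly when the number of blocks is even.

For scalar blocks with nondegenerate couplings, under a mild rule for ties, we prove stationarity of limit points on every tree and convergence of the whole sequence on a chain (Section 7). No convexity or Łojasiewicz inequality is needed. Section 8 draws some consequences for implementations.

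## 2 NOTATION

We write $x=(x_1,\dots,x_m)$ with $x_i\in R^{n_i}$ and $m\ge2$. The partial gradient in $x_i$ is $\nabla_if$, and $x[i:\xi]$ is the vector $x$ with block $i$ replaced by $\xi$. We set $s_+=\max\{s,0\}$.

Throughout, $G$ is a connected graph on $V=\{1,\dots,m\}$, and $N(i)$ is the set of neighbours of $i$. We denote by $\mathcal F(G)$ the class of continuously differentiable functions for which $\nabla_if$ depends only on $x_i$ and the blocks in $N(i)$. For such functions, the *subproblem* $\min_\xi f(x[i:\xi])$ depends, up to an additive constant, only on the blocks in $N(i)$.

An *order* is a sequence $i_0,i_1,\dots$ in which every element of $V$ occurs infinitely often. A *run* is a sequence $\{z^t\}$ such that
$$z^{t+1}=z^t[i_t:\xi^t],\qquad \xi^t\in\arg\min_\xi f(z^t[i_t:\xi]).$$
As in [5], any global minimizer may be chosen. If $f$ has compact level sets, runs exist and are bounded.

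We denote by $x_i^a$ the value of block $i$ after its $a$th update, with $x_i^0=z_i^0$. The number of updates of $i$ among steps $0,\dots,t-1$ is $a_i(t)$, so that $z_i^t=x_i^{a_i(t)}$.

The *cyclic order* repeats $1,\dots,m$, and for it we write $x^k=(x_1^k,\dots,x_m^k)=z^{km}$. Other cyclic orders correspond to renumberings of the blocks.

A step is *redundant* if its block has been updated before and no neighbour has been updated since. The cyclic order has no redundant steps. Deleting all redundant steps from an order leaves an order without any, because the first update of a neighbour after an update of $i$ is never deleted. A run for the shorter order gives a run for the original one if nothing is changed at the deleted steps.

## 3 CONVERGENCE CONDITIONS

We say that block $i$ is *settled at time $t$* if one of the following holds.

**Condition 1** Among the steps before $t$ that update $i$ or a neighbour of $i$, the last one updates $i$.

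**Condition 2** Among the steps from $t$ on that update $i$ or a neighbour of $i$, the first one updates $i$.

A time is *settled* if all blocks are settled at that time. These notions depend only on the graph and the order. The next proof is the two-block argument of [5], applied to one neighbourhood at a time.

PROPOSITION 3.1 *Let $f\in\mathcal F(G)$, let $\{z^t\}$ be a bounded run, and let $K$ be an infinite set of times at which block $i$ is settled. Then $\nabla_if(z^t)\to0$ as $t\to\infty$, $t\in K$.*

*Proof* Define
$$D_i(x)=\sup_\xi\,\{f(x)-f(x[i:\xi])\}\ge0 .$$
This function is lower semicontinuous and depends only on $x_i$ and the blocks in $N(i)$. Moreover, $D_i(x)=0$ implies $\nabla_if(x)=0$.

Under Condition 1 we have $D_i(z^t)=0$. Under Condition 2, if $s\ge t$ is the next update of $i$, then
$$D_i(z^t)=D_i(z^s)=f(z^s)-f(z^{s+1}).$$
Since $\{f(z^s)\}$ is nonincreasing and bounded, $D_i(z^t)\to0$ along $K$. Hence $\nabla_if$ vanishes at every limit point of $\{z^t\}_K$, and boundedness gives the assertion. ∎

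PROPOSITION 3.2 *If some time is settled, then $G$ is bipartite.*

*Proof* Two adjacent blocks cannot both satisfy Condition 1, and cannot both satisfy Condition 2. So the blocks satisfying Condition 1 and the remaining blocks form a bipartition. ∎

Following Young [13], we call the cyclic order *consistent* if there are integers $\gamma_i\ge0$ such that $\gamma_j=\gamma_i+1$ whenever $i<j$ are adjacent. Equivalently, along every cycle of $G$ the block number increases as many times as it decreases. On a tree every cyclic order is consistent.

In the linear theory, consistent orders are known to differ from two-colour orders by a shift of time [1,13]. The same shift applies here.

PROPOSITION 3.3 *Let $f\in\mathcal F(G)$ and let the cyclic order be consistent. For a bounded run, the delayed points $\hat x^k$ defined by*
$$\hat x_i^k=x_i^{\,k-\lfloor\gamma_i/2\rfloor}\tag{1}$$
*satisfy $\nabla f(\hat x^k)\to0$.*

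*Proof* Put
$$w_i(2k+\gamma_i)=x_i^k.\tag{2}$$
The value $x_i^k$ is computed from $x_j^k$ for neighbours $j<i$ and from $x_j^{k-1}$ for neighbours $j>i$. Thus $w_i(s)$ solves the subproblem in which the neighbours have the values $w_j(s-1)$.

Now $\hat x_i^k$ equals $w_i(2k)$ if $\gamma_i$ is even, and $w_i(2k+1)$ otherwise. For large $k$, therefore, $\hat x^k$ arises from $\hat x^{k-1}$ by updating first the blocks with even $\gamma_i$ and then those with odd $\gamma_i$. This is a bounded run in which the end of each sweep is settled, so Proposition 3.1 applies. ∎

## 4 NECESSITY OF THE CONDITIONS

Our counterexamples come from one construction. Each block sends an integer to each of its neighbours, and the sum that a block receives becomes one of its partial derivatives. The only restriction is that this sum must vanish when the receiving block is updated.

PROPOSITION 4.1 *Let an order and the block sizes be given. Let $\mu_{ji}^b$, for $j\in V$, $i\in N(j)$ and $b\ge0$, be a bounded family of integers such that*
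$$\sum_{j\in N(i_t)}\mu_{j\,i_t}^{a_j(t)}=0\quad\text{for all }t.\tag{3}$$
*Then there exist a $C^\infty$ function $f\in\mathcal F(G)$ with compact level sets and a run such that, for all $i$ and all $b_1,\dots,b_m\ge0$,*
$$\|\nabla_if(x_1^{b_1},\dots,x_m^{b_m})\|\ge\Big|\sum_{j\in N(i)}\mu_{ji}^{b_j}\Big|.\tag{4}$$
*If all $n_i\ge2$ and the order has no redundant steps, we can also require the following property.*

(U) *Every subproblem met in the run has a unique solution, and all starting points near $z^0$ generate the same values $x_i^b$ for $b\ge1$.*

*Proof* For each $j$, the vectors $(\mu_{ji}^b)_{i\in N(j)}$ take finitely many values. Number these values, and let $c_j^b\in\{1,\dots,q\}$ be the number of the $b$th vector. Choose $C^\infty$ functions $M_{ji}$ of compact support such that
$$M_{ji}(\eta)=\mu_{ji}^b\quad\text{for }|\eta-c_j^b|\le1/3 .$$
Let $\omega\ge0$ be a $C^\infty$ function that vanishes on $[0,q+1]$ and tends to $+\infty$ at $\pm\infty$.

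Unused variables can be handled by adding their squares to $f$. It therefore suffices to treat $n_i=1$ for the first assertion and $n_i=2$ for the second.

For $n_i=1$, take
$$f(x)=\sum_i\Big[\sin^2(\pi x_i)+\omega(x_i)+\frac{\sin(2\pi x_i)}{2\pi}\sum_{j\in N(i)}M_{ji}(x_j)\Big],\qquad x_i^b=c_i^b .$$
By (3), each subproblem reduces to minimizing $\sin^2(\pi\xi)+\omega(\xi)$, so these values form a run. Differentiation gives (4) with equality.

For $n_i=2$, write $x_i=(u_i,y_i)$ and set
$$x_i^b=(0,y_i^b),\qquad y_i^b=c_i^b+2^{-b-2}.$$
For fixed $i$, the intervals $I_i^b$ of centre $y_i^b$ and radius $2^{-b-4}$ are pairwise disjoint, and the functions $M_{ij}$ are constant on each of them. Choose $C^\infty$ functions with values in $[0,1]$ as follows.

- $\beta_i^b$ is supported in $I_i^b$ and equals $1$ on an open neighbourhood $U_i^b$ of $y_i^b$.
- For $i\in N(j)$, the zeros of $P_{ji}^b$ are exactly the numbers $y_i^a$ such that the $a$th update of $i$ occurs while block $j$ holds its $b$th value. There are finitely many of these. Outside a bounded interval, $P_{ji}^b=1$.

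With numbers $\delta_j^b>0$ still to be chosen, define
$$f(x)=\sum_i\Big[u_i^2+u_i\sum_{j\in N(i)}M_{ji}(y_j)+\omega(y_i)\Big]+\sum_j\sum_{b\ge0}\delta_j^b\,\beta_j^b(y_j)\sum_{i\in N(j)}P_{ji}^b(y_i).\tag{5}$$

Set $\delta_j^0=1$. We choose the other $\delta$'s in the order in which the corresponding values are produced. Consider step $t$, and put $i=i_t$, $a=a_i(t)+1$ and $b_j=a_j(t)$. By (3), and because the neighbours have $u_j=0$, the subproblem is to minimize
$$u_i^2+A_t(y_i)+\sum_{c\ge0}\delta_i^c\,\beta_i^c(y_i)\,Q_c,$$
where
$$A_t(\eta)=\omega(\eta)+\sum_{j\in N(i)}\delta_j^{b_j}P_{ji}^{b_j}(\eta),\qquad Q_c=\sum_{j\in N(i)}P_{ij}^c(y_j^{b_j})\in[0,m].$$

The function $A_t\ge0$ involves only numbers $\delta$ that have already been chosen. Its zeros are the values of block $i$ produced while *all* neighbours hold their present values. Since no step is redundant, the only zero is $y_i^a$. Hence
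$$\kappa_t=\inf\{A_t(\eta):\eta\notin U_i^a\}>0 .$$
Choose $\delta_i^a<\kappa_t/m$. Choose it also so small that the term of (5) containing it has all derivatives of order at most $t$ bounded by $2^{-t}$.

On $U_i^a$, the part of the subproblem involving $y_i$ equals $A_t(y_i)+\delta_i^aQ_a$. Its unique minimizer there is $y_i^a$, with value less than $\kappa_t$. Outside $U_i^a$ it is at least $\kappa_t$, whatever the later choices. Thus $(0,y_i^a)$ is the unique solution of the subproblem.

The series (5) converges uniformly with all its derivatives, and the level sets are compact because the $M_{ji}$ are bounded. Differentiation with respect to $u_i$ gives (4).

Finally, perturb $z^0$ slightly, keeping each $y_j$ in $U_j^0$. Only the finitely many steps at which a neighbour holds its initial value are affected. At these steps $A_t$ and the coefficient of $u_i$ are unchanged, and the $Q_c$ remain in $[0,m]$. The new terms $u_jM_{ij}(y_i)$ are uniformly small and are constant on $U_i^a$. The minimizer is therefore unchanged. ∎

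We can now state the converse of Proposition 3.1.

THEOREM 4.2 *For every order and all block sizes, there exist a $C^\infty$ function $f\in\mathcal F(G)$ with compact level sets and a run such that*
$$\|\nabla_if(z^t)\|\ge1$$
*whenever block $i$ has been updated before $t$ and is not settled at time $t$. Property* (U) *can be required if all $n_i\ge2$ and no step is redundant.*

*Consequently, for any infinite set $K$ of times:*

(i) *all limit points of $\{z^t\}_K$ are stationary, for every $f\in\mathcal F(G)$ and every bounded run, if and only if all but finitely many times in $K$ are settled;*

(ii) *at least one limit point of $\{z^t\}_K$ is stationary, for every $f\in\mathcal F(G)$ and every bounded run, if and only if infinitely many times in $K$ are settled.*

*Proof* Fix $i$ and start from $\mu_{ji}^0=0$. Consider two consecutive updates of $i$, and let $s_1<\dots<s_r$ be the steps between them that update neighbours of $i$. In this interval, $i$ fails to be settled exactly at the times $t$ with $s_1<t\le s_r$.

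If $r\ge2$, put $j=i_{s_1}$ and $j'=i_{s_r}$. Let the integer sent from $j$ to $i$ increase by $\sigma\in\{-1,1\}$ at step $s_1$, and let the integer sent from $j'$ to $i$ decrease by $\sigma$ at step $s_r$. Make no other changes. The sum received by $i$ is then $\sigma$ for $s_1<t\le s_r$ and zero at the other times of the interval. In particular, (3) holds.

For each ordered pair $(j,j')$, let $\sigma$ alternate over the successive intervals in which that pair occurs. The net changes caused by one pair then cancel in twos, so the integers remain bounded. Proposition 4.1 gives the required function and run. Assertions (i) and (ii) follow from this example and Proposition 3.1. ∎

COROLLARY 4.3

(i) *An order that guarantees a stationary limit point, for every $f\in\mathcal F(G)$ and every bounded run, exists if and only if $G$ is bipartite. If $G$ is not bipartite, every order admits an example as in Theorem 4.2 with $\|\nabla f(z^t)\|\ge1$ for all large $t$, and with property* (U) *if all $n_i\ge2$.*

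(ii) *For the cyclic order, the limit points of $\{x^k\}$ are stationary for every $f\in\mathcal F(G)$ and every bounded run if and only if no block $i$ has neighbours $j,l$ with $j<i<l$.*

*Proof* If $G$ is bipartite, update its two classes alternately. If it is not, delete the redundant steps and use Proposition 3.2 and Theorem 4.2. This proves (i).

At the end of a cyclic sweep, Condition 1 says that $i$ has no neighbour $l>i$, and Condition 2 says that it has no neighbour $j<i$. This proves (ii). ∎

Thus the usual iterates $x^k$ are guaranteed to approach stationarity only when the sweep is a two-block method in disguise. Proposition 3.3 showed that more can be obtained by combining blocks from different sweeps. The next theorem shows that it covers every case in which this is possible.

THEOREM 4.4 *If the cyclic order is not consistent, there exist a $C^\infty$ function $f\in\mathcal F(G)$ with compact level sets and a run such that*
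$$\|\nabla f(x_1^{b_1},\dots,x_m^{b_m})\|\ge1\quad\text{for all }b_1,\dots,b_m\ge0.$$
*Property* (U) *can be required if all $n_i\ge2$.*

*Proof* Choose a cycle of $G$ along which the block number increases $A$ times and decreases $B\ne A$ times. For $i$ on the cycle, let $i^+$ and $i^-$ be its successor and predecessor. Put $\chi_{ji}=1$ if $j>i$ and $\chi_{ji}=0$ otherwise, and let $\rho(b)$ be the remainder of $b$ modulo $m+1$. Define
$$\mu_{i^+i}^b=\rho(b+\chi_{i^+i}),\qquad \mu_{i^-i}^b=-\rho(b+\chi_{i^-i}),$$
and let all the other $\mu$'s be zero. At the $k$th update of $i$, a neighbour $j$ holds its value of index $k-\chi_{ji}$. Hence (3) holds.

Suppose that the right-hand side of (4) vanishes for all $i$. Then, for each $i$ on the cycle,
$$b_{i^+}+\chi_{i^+i}\equiv b_{i^-}+\chi_{i^-i}\pmod{m+1}.$$
Summing over the cycle gives $A\equiv B\pmod{m+1}$. This is impossible, since $0<|A-B|\le m$. ∎

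## 5 COUNTEREXAMPLES WITH SCALAR BLOCKS

For scalar blocks, the construction of Section 4 uses ties. We now give two families of examples that do not. The first is based on Powell's function [8],
$$p(x)=-x_1x_2-x_2x_3-x_1x_3+\sum_{i=1}^3(|x_i|-1)_+^2 ,$$
which is function (70) of [5].

THEOREM 5.1 *For every order of the three variables, there is a starting point from which the run on $p$ stays in $[-2,2]^3$, has uniquely solvable subproblems, and satisfies $\|\nabla p(z^t)\|>2$ for all $t\ge1$.*

*Proof* After deleting redundant steps, we may suppose that $i_{t+1}\ne i_t$. Let $l_t$ be the index different from $i_t$ and $i_{t+1}$. If the two fixed variables have sum $s\ne0$, the subproblem has the unique solution $\operatorname{sign}(s)+s/2$.

We first find numbers $r_t\in(1,\infty)$ such that
$$r_t=\begin{cases}1+2r_{t+1}&\text{if }i_{t+2}=i_t,\\ 1+2/r_{t+1}&\text{if }i_{t+2}=l_t.\end{cases}\tag{6}$$
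Both right-hand sides are continuous self-maps of the compact interval $[1,\infty]$. Any finite number of the equations can be solved backwards, so by compactness the whole system has a solution in $[1,\infty]$.

If $r_t=\infty$, the first case applies at $t$ and $r_{t+1}=\infty$. By induction only two variables would be updated from then on, which is excluded. So all $r_t$ are finite, and then (6) shows that they exceed $1$.

We claim that, from a suitable starting point, for every $t$ there are $\sigma\in\{-1,1\}$ and $b\in(0,1/r_t]$ such that
$$z^t_{i_{t+1}}=\sigma(1+r_tb),\qquad z^t_{l_t}=-\sigma(1+b).\tag{7}$$
Choose $z^0\in[-2,2]^3$ satisfying (7). If (7) holds at time $t$, the step produces
$$z_{i_t}^{t+1}=\sigma(1+c),\qquad c=(r_t-1)b/2<1 .$$
In the first case of (6) we have $c=r_{t+1}b$, so (7) holds at time $t+1$ with the same $\sigma$ and $b$. In the second case we have $b=r_{t+1}c$, so it holds with $-\sigma$ and $c$. This proves the claim.

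The partial derivative of $p$ at $z^{t+1}$ with respect to variable $l_t$ is $-\sigma(2+c+r_tb+2b)$, whose modulus exceeds $2$. ∎

For the cyclic order, (6) has the solution $r_t=2$, and we recover Powell's trajectory.

*Remark 1* Adding $\sum_i(|x_i|-2)_+^4$ to $p$ makes the level sets compact without changing the run. We can also place the three variables in the blocks of any triangle of $G$ and add the squares of all other variables. Hence, on a graph containing a triangle, every order fails on a run with uniquely solvable subproblems, whatever the block sizes.

The second family extends Powell's mechanism to longer cycles.

THEOREM 5.2 *If the cyclic order is not consistent, then for all block sizes there exist $f\in\mathcal F(G)$ with compact level sets and a run with uniquely solvable subproblems such that $\liminf_t\|\nabla f(z^t)\|\ge2$.*

*Proof* Choose a cycle $v_1,\dots,v_r$ with unequal numbers of increases and decreases, indices being taken modulo $r$. Put $o_l=1$ if $v_l<v_{l+1}$ and $o_l=-1$ otherwise. Reversing the cycle if necessary, we may suppose that the mean $\bar o$ of the $o_l$ is negative.

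Let $y_l$ be one variable of block $v_l$. Define $f$ as the sum of the squares of all other variables plus
$$-\sum_lo_l\,y_ly_{l+1}+\frac\kappa2\sum_l(|y_l|-1)_+^2+\sum_l(|y_l|-2)_+^4,$$
where $\kappa=2^{(1-\bar o)/2}-2^{(1+\bar o)/2}>0$.

Choose $\theta_l\ge0$ with $\theta_{l+1}-\theta_l=(o_l-\bar o)/2$, which is possible because these differences sum to zero. Set the other variables to zero, and put
$$\varepsilon_l^k=2^{-k-\theta_l},\qquad y_l^k=(-1)^k(1+\varepsilon_l^k).$$

At the $k$th update of $v_l$, its predecessor holds the value of index $k-(1-o_{l-1})/2$, and its successor the value of index $k-(1+o_l)/2$. Substitution gives
$$o_{l-1}y_{l-1}=(-1)^k\big(1+2^{(1-\bar o)/2}\varepsilon_l^k\big),\qquad o_ly_{l+1}=-(-1)^k\big(1+2^{(1+\bar o)/2}\varepsilon_l^k\big).\tag{8}$$
The sum of these two numbers is $(-1)^k\kappa\varepsilon_l^k$. Hence $y_l^k$ is the unique minimizer in $y_l$, and we have a run.

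At any time, let $B_l=o_l\operatorname{sign}(y_ly_{l+1})$. By (8), $B_{l-1}+B_l=0$ just before and just after each update of $v_l$. Thus $\sum_lB_l$ keeps its initial value $r\bar o\ne0$. At every time some $l$ therefore has $B_{l-1}=B_l$, and for this $l$ we have $|\partial f/\partial y_l|=2+o(1)$ as $t\to\infty$. ∎

## 6 NONDEGENERATE COUPLINGS

In the examples of Section 4, a block can move without affecting the partial gradient of a neighbour. We now exclude this. In this section and the next, the order is cyclic.

ASSUMPTION 1 We have $f\in\mathcal F(G)$, and all blocks have the same dimension $d$. Whenever $i$ and $j$ are adjacent, the mapping $x_j\mapsto\nabla_if(x)$ is injective for every fixed value of the other blocks.

The assumption holds for
$$f(x)=\sum_if_i(x_i)+\sum_{\{i,j\}\text{ edge}}x_i^{\mathrm T}A_{ij}x_j$$
with arbitrary $C^1$ functions $f_i$ and nonsingular matrices $A_{ij}$. On a chain, it also holds for the trajectory-fitting objective
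$$\sum_if_i(x_i)+\sum_{i<m}\|x_{i+1}-\Phi_i(x_i)\|^2$$
when the $\Phi_i$ are $C^1$ diffeomorphisms.

Call $F\subseteq V$ a *fort* if no vertex of $V$ has exactly one neighbour in $F$. A union of forts is a fort, so there is a largest one, possibly empty, which we denote by $J$. It can be found by starting from $V$ and repeatedly deleting a vertex that is the only remaining neighbour of some vertex of $V$. This is the skew zero forcing rule of [7].

We say that block $i$ is *exposed* if it has neighbours $j,l\in J$ with $j<i<l$.

THEOREM 6.1 *Under Assumption 1, every bounded run satisfies:*

(i) *$x_j^{k+1}-x_j^k\to0$ for every $j\notin J$;*

(ii) *$\nabla_if(x^k)\to0$ for every block $i$ that is not exposed.*

*Proof* Let $F$ be the set of blocks whose steps do not tend to zero. We show that $F$ is a fort, which proves (i).

Let $z'_k$ be the point just after the $k$th update of a block $i$, and $z''_k$ the point just before its next update. Then
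$$\nabla_if(z_k')=0,\qquad\nabla_if(z''_k)\to0,\tag{9}$$
the limit following from Proposition 3.1. Between these two points, $x_i$ is unchanged and each neighbour is updated exactly once.

Suppose that $j$ is the only neighbour of $i$ in $F$. Along a subsequence, $z'_k$ and $z''_k$ converge to points that differ in block $j$ but agree in block $i$ and in its other neighbours. By (9), $\nabla_if$ vanishes at both points. This contradicts Assumption 1.

For (ii), suppose first that $i$ has no neighbour $l>i$ in $J$. Then, by (i), $x^k-z'_k$ tends to zero in block $i$ and in all its neighbours. If instead $i$ has no neighbour $j<i$ in $J$, the same is true of $x^k-z_k''$. In both cases the assertion follows from (9) and the uniform continuity of $\nabla f$ on bounded sets. ∎

For vector blocks this result is exact.

THEOREM 6.2 *For every $d\ge2$ there exist a $C^\infty$ function with compact level sets satisfying Assumption 1, and a run, such that $\|\nabla_if(x^k)\|\ge2$ for every exposed block $i$ and all $k$. If $d\ge3$, the subproblems of the run have unique solutions.*

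*Proof* Choose nonzero numbers $\alpha_{ij}$, for $j\in N(i)$, such that
$$\sum_{j\in N(i)\cap J,\;j<i}\alpha_{ij}=\sum_{j\in N(i)\cap J,\;j>i}\alpha_{ij}=\begin{cases}1&\text{if }i\text{ is exposed},\\0&\text{otherwise.}\end{cases}\tag{10}$$
This is possible because $N(i)\cap J$ never has exactly one element. Let $W_i(y)=(y^2-1)^2$ for $i\in J$, and $W_i(y)=y^4$ otherwise.

For $d=2$, write $x_i=(u_i,y_i)$ and define
$$f_0=\sum_i\Big[u_i^2+u_i\sum_{j\in N(i)}\alpha_{ij}y_j+W_i(y_i)\Big].$$
Its level sets are compact. The mixed Hessian block of an edge is constant and nonsingular, since it is antidiagonal with entries $\alpha_{ij}$ and $\alpha_{ji}$.

Put $u_i^k=0$, with $y_i^k=(-1)^k$ for $i\in J$ and $y_i^k=0$ otherwise. By (10), each subproblem reduces to minimizing $u_i^2+W_i(y_i)$, so these values form a run. If $i$ is exposed, then $\partial f_0/\partial u_i=2(-1)^k$ at $x^k$.

For $d\ge3$ we add variables $v_i\in R^{d-2}$ that break the ties. Let $\lambda_i$ be the number of neighbours $j>i$, and set
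$$Q(v)=\frac12\sum_{\{i,j\}\text{ edge}}\|v_i-v_j\|^2+\frac12\sum_i\lambda_i\|v_i\|^2 .$$
This form is positive definite. For a unit vector $e$, direct substitution shows that $v_i^k=2^{-k}e$ is a run for $Q$.

Let $\beta$ be a $C^\infty$ function supported in $(3/4,3/2)$ and equal to $1$ near $1$. The function
$$\psi(\tau)=\sum_{k\ge0}(-1)^k2^{-k^2}\beta(2^k\tau)$$
is $C^\infty$ with compact support. At $\tau=2^{-k}$ it has sign $(-1)^k$ and zero derivative.

For each $j\in J$ select a neighbour $\nu(j)$. Put $s_j=1$ if $\nu(j)<j$, and $s_j=-1$ otherwise. Define
$$f=f_0+Q(v)-\varepsilon\sum_{j\in J}s_j\sin(\pi y_j/2)\,\psi(e^{\mathrm T}v_{\nu(j)}).$$
The last term is $O(\varepsilon)$ uniformly, together with its first and second derivatives. For small $\varepsilon>0$, the level sets are therefore compact and Assumption 1 holds.

Each subproblem separates in $u_i$, $y_i$ and $v_i$. For small $\varepsilon$, its $v_i$-part is strongly convex, and it is stationary at $2^{-k}e$ in sweep $k$. For $i\in J$, its $y_i$-part is $(y_i^2-1)^2-c\sin(\pi y_i/2)$, where $c$ has sign $(-1)^k$. The unique minimizer of this function is $(-1)^k$. The remaining parts are $u_i^2$ and, for $i\notin J$, $y_i^4$. So the same values of $u$ and $y$ are generated, now by uniquely solvable subproblems. ∎

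For fixed $d\ge2$, call a cyclic order *convergent* if $\nabla f(x^k)\to0$ for all functions satisfying Assumption 1 and all bounded runs.

COROLLARY 6.3 *A cyclic order is convergent if and only if no block is exposed. Moreover:*

(i) *all cyclic orders are convergent if and only if $J=\emptyset$;*

(ii) *on a tree, all cyclic orders are convergent if and only if the tree has a perfect matching;*

(iii) *on the chain $1-2-\dots-m$, the natural order is convergent if and only if $m$ is even.*

*Proof* The first assertion combines Theorems 6.1 and 6.2. If $j\in J$, any neighbour of $j$ has a second neighbour in $J$, and so is exposed for a suitable numbering. This gives (i).

For (ii), suppose that the tree has a perfect matching and that $j_0\in J$. The partner $l_0$ of $j_0$ has another neighbour $j_1\in J$, whose partner $l_1\ne l_0$ has another neighbour $j_2\in J$, and so on. This is an infinite walk without backtracking, which a finite tree does not contain. Hence $J=\emptyset$.

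Conversely, the nonzero terms in the determinant of the adjacency matrix of a tree correspond to perfect matchings. If there is none, the matrix has a nonzero null vector, and its support is a nonempty fort.

For (iii), an even chain has a perfect matching. In an odd chain the set $\{1,3,\dots,m\}$ is a fort, so block $2$ is exposed. ∎

The condition $J=\emptyset$ also holds for some nonbipartite graphs, such as a triangle with one pendant vertex.

## 7 CONVERGENCE OF THE COORDINATE METHOD ON TREES

For scalar blocks, the matching condition can be dropped under the following rule for ties.

ASSUMPTION 2 An update leaves $x_i$ unchanged if no neighbour of $i$ has changed its value since the previous update of $i$.

This holds when the subproblems have unique solutions, and also when the current value is kept whenever it is optimal. If $f$ is $C^2$ and $d=1$, Assumption 1 holds provided that the mixed second derivatives along the edges never vanish.

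Let $G$ be a tree, let $d=1$, and let Assumption 1 hold. For adjacent $i$ and $j$, the function $\nabla_if$ is strictly monotone in $x_j$. By continuity, the direction of monotonicity does not depend on the other variables. It is the same for $(i,j)$ and $(j,i)$, since both directions give the sign of the same mixed difference of $f$.

Replacing $x_i$ by $-x_i$ reverses the direction on every edge at $i$. As $G$ is a tree, we may therefore suppose that
$$\nabla_if\text{ is strictly decreasing in }x_j\text{ for all }j\in N(i).\tag{11}$$
The order is consistent, so we can use the notation (2). We put $\delta_i(s)=w_i(s)-w_i(s-2)$. The next result is a comparison principle of the type due to Topkis [10].

PROPOSITION 7.1 *Under* (11) *and Assumption 2, the following holds for all large $s$. If $\delta_i(s+1)\ne0$, then some $j\in N(i)$ has $\delta_j(s)$ nonzero and of the same sign.*

*Proof* Let $a=w_i(s-1)$ and $b=w_i(s+1)$, and suppose that $a<b$; the other case is symmetric. Let $\varphi$ and $\tilde\varphi$ be the objectives of the subproblems that produce $a$ and $b$.

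Suppose that no $\delta_j(s)$, $j\in N(i)$, is positive. By Assumption 2 at least one is negative, so (11) gives $\tilde\varphi'>\varphi'$ everywhere. Therefore
$$\tilde\varphi(b)-\tilde\varphi(a)>\varphi(b)-\varphi(a)\ge0,$$
which contradicts the optimality of $b$. ∎

THEOREM 7.2 *Let $G$ be a tree, let $d=1$, and suppose that Assumptions 1 and 2 hold. Then every bounded run, in any cyclic order, satisfies $z^{t+1}-z^t\to0$ and $\nabla f(z^t)\to0$.*

*Proof* Suppose that the steps of some block $j_0$ do not tend to zero. Then there is an infinite set $S$ of integers on which $\delta_{j_0}(s+1)$ is bounded away from zero. Let $C$ be the colour class of $j_0$. By passing to a subset of $S$, we can arrange that:

- for $j\in C$, both $w_j(s-1)$ and $w_j(s+1)$ converge, so that $\delta_j(s+1)$ has a limit $\Delta_j$;
- for $l\notin C$, $w_l(s)$ converges and the sign of $\delta_l(s)$ is constant.

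Let $l\notin C$. By (9), $\nabla_lf$ vanishes in the limit both when the neighbours of $l$ have the values $w_j(s-1)$ and when they have the values $w_j(s+1)$, with $x_l=w_l(s)$ in both cases. By (11), if one neighbour of $l$ has $\Delta_j\ne0$, another neighbour has a limit of the opposite sign.

We may suppose that $\Delta_{j_0}>0$. By Proposition 7.1, $j_0$ has a neighbour $l_0$ with $\delta_{l_0}(s)>0$ on $S$. By the preceding paragraph, $l_0$ has a neighbour $j_1$ with $\Delta_{j_1}<0$. In turn $j_1$ has a neighbour $l_1$ with $\delta_{l_1}(s)<0$ on $S$, and so on.

The signs alternate, so $j_{r+1}\ne j_r$ and $l_{r+1}\ne l_r$ for all $r$. We have constructed an infinite walk without backtracking in a finite tree, which is a contradiction.

Thus the steps tend to zero. Each $\nabla_if$ vanishes just after an update of $i$, and such an update occurs every $m$ steps. Uniform continuity now gives $\nabla f(z^t)\to0$. ∎

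On a chain we can say more. The idea of counting sign changes comes from Smillie's theorem on tridiagonal differential equations [9].

THEOREM 7.3 *Under the assumptions of Theorem 7.2, if $G$ is a chain, then every bounded run converges to a stationary point.*

*Proof* In this proof we label the vertices $1,\dots,m$ by their position on the chain; the order of the updates remains arbitrary. Fix $s_0$ such that Proposition 7.1 applies for $s\ge s_0$.

Suppose that $\delta_1(s_1),\dots,\delta_1(s_R)$ are nonzero and alternate in sign, where $s_0<s_1<\dots<s_R$. By Proposition 7.1, from each pair $(1,s_r)$ we can trace a path back to time $s_0$. The path moves to an adjacent vertex at each unit of time, and all increments along it have the same sign.

Paths $r$ and $r+1$ never meet, because their signs are opposite. At a common time their positions have the same parity, so they cannot cross either. At time $s_r$, path $r$ is at the end vertex $1$, so path $r+1$ is strictly to its right. The same is then true at time $s_0$. The $R$ paths thus end at distinct vertices, and $R\le m$.

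It follows that $\{x_1^k\}$ is eventually monotone, and hence convergent. Suppose that $\{x_1^k\},\dots,\{x_i^k\}$ converge, with $i<m$. Pass to the limit in the equation $\nabla_if=0$, which holds after each update of $i$. All limit points of the bounded sequence $\{x_{i+1}^k\}$ then solve one and the same equation, which by (11) has at most one solution. So this sequence converges too.

By induction the run converges, and its limit is stationary by Theorem 7.2. ∎

*Remark 2* Theorem 7.2 fails on every ring swept in its natural order, because the example of Theorem 5.2 then satisfies both assumptions. Assumption 2 cannot be omitted: the points $x^k=((-1)^k,0,(-1)^k)$ form a run for
$$x_2^2-x_2(x_1+x_3)+(x_1^2-1)^2+(x_3^2-1)^2,$$
and $|\nabla_2f(x^k)|=2$. The two-variable example of [4] shows that Assumption 1 cannot be omitted from Theorem 7.3.

## 8 COMPUTATIONAL ASPECTS

The first consequence concerns termination tests. On a chain swept in its natural order, an interior block is settled only just before and just after its own update. If $m\ge5$, blocks $2$ and $4$ are never settled together. By Theorem 4.2, the gradient can then stay away from zero at every inner iterate. A gradient test at the delayed point (1), with $\gamma_i=i$, is nevertheless satisfied eventually on every bounded run.

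The second consequence concerns the number of blocks that need a convexity assumption. The known number is $m-2$ [6,11], which is the number of vertices that must be deleted from a complete graph to make it bipartite. This description extends to every graph.

PROPOSITION 8.1 *Let $C\subseteq V$, and consider the functions in $\mathcal F(G)$ that are strictly quasiconvex in each block of $C$, in the sense of Assumption 3 of* [5]. *An order that guarantees a stationary limit point, for all these functions and all bounded runs, exists if and only if $G-C$ is bipartite.*

*Proof* Suppose that $G-C$ has colour classes $A$ and $B$. Sweep cyclically through $A$, $C$ and $B$, in this order. Proposition 5.2 of [5] states that, for a strictly quasiconvex block, the exact steps tend to zero along any convergent sequence of points on which the decrease of $f$ tends to zero. On a bounded run, the steps of the blocks in $C$ therefore tend to zero.

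Consider the times at which $A$ and $C$ have just been swept. The blocks of $B$ satisfy Condition 2. For every other block, the partial gradient vanished after its last update, and its only neighbours updated since then belong to $C$. So the gradient tends to zero along these times.

If $G-C$ contains an odd cycle, apply Corollary 4.3(i) to that cycle with the induced order. Then add $\|x_i\|^2$ for all blocks outside the cycle. ∎

The negative results concern orders fixed in advance, and the function or the starting point depends on the order. They do not apply to adaptive rules, such as the Gauss–Southwell rule or the parallel connection of [5], nor to almost sure statements for random orders from a fixed starting point.

Two questions remain open. We have not determined whether ties can be removed from Corollary 4.3(i) for scalar blocks, triangle-free graphs and noncyclic orders. We also do not know whether Theorem 7.3 extends from chains to all trees.
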